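# Recovering Precision-Recall AUC from Weighted ROC Areas: Sharp Limits under Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove two theorems on how well the Precision-Recall AUC ($AUC_{PR}$) can be bounded from other summaries of a binary classifier. Both are worst-case results over population ROC curves with $a\ge1$ negatives per positive. The weights defining a summary may depend on $a$ but not on the classifier. The ROC AUC leaves $AUC_{PR}$ uncertain by a factor of order $a$. The first theorem shows that the best choice of $k$ weighted ROC areas, a class that includes partial AUCs, leaves a factor $\Theta(a^{1/(3k+1)})$, with absolute constants. The lower bound holds even for concave ROC curves. The second theorem weights positives by their rank in the whole dataset. The best $k$ such statistics leave a factor $(1+o(1))\frac{\ln a}{2k}$ when $a\to\infty$ and $k=o(\ln a)$.

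## 1. Introduction

Mihelich, Castagnos and Dognin (2024) asked how much $AUC_{PR}$ can vary at fixed ROC AUC ($AUC_{ROC}$), and showed that the range is very wide on imbalanced data. A natural remedy is to give more weight to small false positive rates, or to report several partial areas. We determine how far any such remedy can narrow the range, measured by the ratio of its endpoints. Our contributions are the following:

1. For any $k$ weighted ROC areas chosen in advance, we construct two concave ROC curves that agree on all of them and whose $AUC_{PR}$ differ by a factor of at least $a^{1/(3k+1)}/54$.

2. We give explicit nonnegative weights that match this bound up to an absolute constant, for all $k\ge1$ and $a\ge1$. The best single area therefore leaves a factor of order $a^{1/4}$, and the best pair a factor of order $a^{1/7}$.

3. For $k=o(\ln a)$ linear rank statistics, we find the optimal factor with its leading constant, $\frac{\ln a}{2k}$. For $k=1$ it is attained asymptotically by the mean inverse square root of the ranks of the positives.

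4. We show that any finite family of ROC weights that does not depend on $a$ leaves a factor of order $a$, as $AUC_{ROC}$ does.

The ROC AUC is both a weighted ROC area and a linear rank statistic. These results show that its two generalizations carry very different amounts of information about $AUC_{PR}$.

## 2. Related Work

Davis and Goadrich (2006) proved that dominance of ROC curves is equivalent to dominance of PR curves, and showed that the two areas can order models differently. Boyd et al. (2012) computed the smallest possible $AUC_{PR}$ at a given imbalance. Mihelich et al. (2024), the closest work to ours, treated the range of $AUC_{PR}$ at fixed $AUC_{ROC}$ as a variational problem. We use their model and two of their example curves, but not their formulas for the extrema.

Su et al. (2013) and McDermott et al. (2024) expressed $AUC_{PR}$ as a reweighted version of $AUC_{ROC}$ whose weights depend on the classifier. Weights that do not depend on it are in wide use. On the ROC side, they include the statistics of Wieand et al. (1989), the partial AUC (McClish, 1989) and the concentrated ROC area (Swamidass et al., 2010). On the rank side, they include discounted cumulative gain (Järvelin & Kekäläinen, 2002), whose power-law versions were analysed by Wang et al. (2013). We know of no earlier bound on how accurately an optimal family of either kind determines $AUC_{PR}$.

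Some of our tools are classical. The expression of average precision as a quadratic form with coefficients $1/\max(i,j)$ appears in Aslam et al. (2006) and Carterette et al. (2006). Proving lower bounds with two inputs that share their linear measurements is standard in information-based complexity (Traub et al., 1988). The sparsification step in Section 3.4 is the usual Carathéodory argument.

## 3. Results

We first derive two integral formulas, then prove the two theorems.

### 3.1. Notations

Let $a=N^-/N^+\ge1$ be the number of negatives per positive, and let $L=1+a$. A *classifier* is a nondecreasing function $f:(0,1)\to[0,1]$, where $f(x)$ is the false positive rate at recall $x$. Then

$$AUC_{ROC}=1-\int_0^1f(x)\,dx,\qquad P:=AUC_{PR}=\int_0^1\frac{x}{x+af(x)}\,dx .$$

**Weighted ROC areas.** Let $\rho$ be the law of $af(x)$ for uniform $x$, and let $H(s)=\rho([0,s])$. Thus $H(s)$ is the recall reached with $sN^+$ false positives, and the ROC curve is $u\mapsto H(au)$. Every probability measure on $[0,a]$ comes from a classifier. A *weighted ROC area* is a statistic

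$$\int_{[0,1]}H(au)\,dW(u)=\int W([s/a,1])\,d\rho(s),$$

where $W$ is a finite signed measure. Examples are $AUC_{ROC}$, partial AUCs, and the recall at a fixed false positive rate.

**Linear rank statistics.** The positive at recall $x$ has rank $r(x)=x+af(x)$, in units of $N^+$. The law of $r(x)$ has a density $y:[0,L]\to[0,1]$. Conversely, every probability density of this kind comes from a classifier, because its quantile function $r$ has $r(x)-x$ nondecreasing with values in $[0,a]$. We extend $y$ by zero and write $h(s)=\int_0^sy$. A *linear rank statistic* is

$$\int_0^1\varphi(r(x))\,dx=\int_0^L\varphi(s)y(s)\,ds,$$

where $\varphi$ is integrable. An affine $\varphi$ gives $AUC_{ROC}$.

**Distortion.** The *distortion* of a family of statistics is the supremum of $P_1/P_2$ over pairs of classifiers that agree on the whole family. It is the worst ratio between the best upper and lower bounds on $AUC_{PR}$ that the family can provide. We write $\Gamma_k^{ROC}(a)$ for the infimum of the distortion over families of $k$ weighted ROC areas, and $\Gamma_k^{rank}(a)$ for the same infimum over $k$ linear rank statistics.

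For example, Mihelich et al. consider the curves $f=\mathbf 1_{x\ge1/2}$ and $f\equiv1/2$. Both have $AUC_{ROC}=1/2$, while the first has $P>1/2$ and the second has $P\le1/a$. The distortion of $AUC_{ROC}$ therefore exceeds $a/2$.

### 3.2. Two integral formulas for $AUC_{PR}$

Set $\psi(z)=\int_0^z t(1+t)^{-2}dt$, so that

$$\frac{z^2}{2(1+z)^2}\le\psi(z)\le\frac{z^2}{2}.\tag{1}$$

**Proposition 3.1.** *Every classifier satisfies*

$$P=\int_0^\infty\psi\!\left(\frac{H(s)}{s}\right)ds,\tag{2}$$

$$2P=\iint\frac{y(s)y(s')}{\max(s,s')}\,ds\,ds'=\int_0^\infty\frac{h(s)^2}{s^2}\,ds.\tag{3}$$

**Demonstration 3.2.** Write $\frac{x}{x+af(x)}=\int_{af(x)}^\infty\frac{x}{(x+s)^2}ds$ and exchange the integrals. The set $\{x:af(x)\le s\}$ is an interval from $0$ to $H(s)$, and $\int_0^{H(s)}x(x+s)^{-2}dx=\psi(H(s)/s)$. This gives (2).

Since $r$ is increasing, $\iint dx\,dx'/\max(r(x),r(x'))=2\int_0^1x/r(x)\,dx=2P$. The second equality in (3) follows from $1/\max(s,s')=\int_{\max(s,s')}^\infty t^{-2}dt$. ∎

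We use (2) to define $P(\rho)$ for any finite measure $\rho$ on $[0,\infty)$. If $\rho$ has mass $m$ and quantile function $\xi$, the same computation gives

$$P(\rho)=\int_0^m\frac{x}{x+\xi(x)}\,dx.\tag{4}$$

Let $U_s$ denote the uniform probability measure on $[0,s]$.

**Corollary 3.3.**

*(a) $P(\rho)$ is nondecreasing in $\rho$ and at most the mass of $\rho$. Moreover, $P(mU_s)=m^2/(m+s)$.*

*(b) $\sqrt{P(\rho+\rho')}\le\sqrt{P(\rho)}+\sqrt{P(\rho')}$.*

*(c) $P(\rho)\ge\dfrac{H(s)^2}{2(H(s)+s)}$ for all $s>0$. In particular, every classifier has $P\ge\frac1{2L}\ge\frac1{4a}$.*

**Demonstration 3.4.** Part (a) follows from (2) and (4). For (b), the function $\psi(z)/z^2=\int_0^1t(1+zt)^{-2}dt$ is decreasing, so $\sqrt\psi$ is subadditive. Now apply Minkowski's inequality in (2). For (c), the integrand of (4) is at least $x/(H(s)+s)$ when $x<H(s)$. Taking $s=a$ gives the last claim. ∎

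### 3.3. Main theorem: the best $k$ weighted ROC areas

The theorem includes a floor $\theta$ below which values of $AUC_{PR}$ need not be distinguished. The distortion corresponds, within a factor 4, to $\theta=1/a$.

**Theorem 3.5.** *Let $a\ge1$, $k\ge1$ and $\theta\in[1/a,1]$. Set $b=\theta^{-1/(3k+1)}$ and $C=150000$.*

*(i) For any $k$ weighted ROC areas, there are two classifiers with concave ROC curves that agree on all $k$ areas and satisfy*
$$P_1\ge\frac{b}{54}\max(P_2,\theta).$$

*(ii) There are $k$ weighted ROC areas, with nonnegative weights depending only on $a$, $k$ and $\theta$, that have the following property. If each area is at most as large for classifier 1 as for classifier 2, then*
$$P_1\le C\,b\max(P_2,\theta).$$

*Consequently,*

$$\frac1{54}\,a^{1/(3k+1)}\le\Gamma_k^{ROC}(a)\le4C\,a^{1/(3k+1)}.\tag{5}$$

**Remark 3.1.** To obtain (5), take $\theta=1/a$ and note that $\max(P_2,1/a)\le4P_2$ by Corollary 3.3(c). The constants are not optimized, so (5) describes a growth rate and is not a numerical guide at moderate $a$.

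**Demonstration 3.6 (part (i)).** If $b<4$, take two perfect classifiers. Assume now that $b\ge4$, and set

$$s_j=b^{3(j-k)},\qquad j=0,\dots,k.$$

Then $s_0=b\theta$ and $s_k=1$.

The $k$ areas are linear in $\rho$. Hence there is a nonzero $z\in\mathbb R^{k+1}$ such that all of them vanish on $\sum_jz_j(U_{s_j}-U_a)$. Choose $i$ maximizing $|z_i|b^{-i}$, and rescale $z$ so that $z_i=s_i/2$. Then

$$|z_j|\le\tfrac12s_ib^{j-i}\quad\text{for all }j,\qquad\sum_j|z_j|\le s_ib^{k-i}=b^{-2(k-i)}\le1.\tag{6}$$

With $z_j^\pm=\max(\pm z_j,0)$, define

$$\rho_\pm=\sum_jz_j^\pm U_{s_j}+\Big(1-\sum_jz_j^\pm\Big)U_a.$$

These are probability measures on $[0,a]$ with concave distribution functions, and they agree on the $k$ areas. By Corollary 3.3(a),

$$P(\rho_+)\ge P\big(\tfrac12s_iU_{s_i}\big)=s_i/6.$$

Since $z_i^-=0$, Corollary 3.3(a) and (b) give

$$\sqrt{P(\rho_-)}\le\Big(\sum_{j<i}|z_j|\Big)^{1/2}+\sum_{j>i}\frac{|z_j|}{\sqrt{s_j}}+\frac1{\sqrt a}.$$

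Each of the three terms is at most $\sqrt{s_i/b}$. Indeed, (6) and $b\ge4$ give

$$\sum_{j<i}|z_j|\le\frac{s_i}{2(b-1)}\le\frac{s_i}b,\qquad
\sum_{j>i}\frac{|z_j|}{\sqrt{s_j}}\le\frac{\sqrt{s_i}}2\sum_{d\ge1}b^{-d/2}\le\sqrt{\frac{s_i}b},$$

and we also have $1/a\le\theta=s_0/b\le s_i/b$. Therefore $\max(P(\rho_-),\theta)\le9s_i/b$, which proves (i). ∎

For part (ii), we need a discrete substitute for $P$. Let $G=\{8^i:i\in\mathbb Z\}$ and

$$E(t)=\sum_{s\in G,\ s\ge t}\frac{H(s)^2}{s}.$$

**Lemma 3.7.** *Every classifier satisfies:*

*(a) $P\le t+4E(t)$ for every $t\in G$;*

*(b) $H(q)\le3q$ and $E(q)\le32q$ for every $q\ge P$.*

**Proof of the Lemma.** Since $H$ is nondecreasing,

$$\frac78\,\frac{H(s)^2}{s}\le\int_s^{8s}\frac{H(u)^2}{u^2}\,du\le7\,\frac{H(8s)^2}{8s}.\tag{7}$$

(a) The part of (2) on $(0,t)$ is at most $P(H(t)\delta_0)=H(t)\le\frac t2+\frac{H(t)^2}{2t}$. By (1) and (7), the part on $(t,\infty)$ is at most $\frac72E(8t)$. Adding the two gives the claim.

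(b) For $s\ge q$, Corollary 3.3(c) shows that $z=H(s)/s$ satisfies $z^2\le2(z+1)$. Hence $z\le1+\sqrt3<3$, and (1) gives $\psi(z)\ge z^2/28$. By (2), $\int_q^\infty H(s)^2s^{-2}ds\le28q$. Then (7) gives $E(q)\le32q$. ∎

**Demonstration 3.8 (part (ii)).**

*Step 1: the weights.* Let $D$ be the power of two with $4b\le D<8b$. Let $n$ be the number of points of $G$ in $(1,1/\theta)$, and let $m=\lfloor n/D\rfloor$. Divide these points into blocks $T_0,\dots,T_m$ of at most $D$ points each, allowing empty blocks. Put $\ell=k-m$.

We claim that $\ell\ge1$ and $D^{3\ell+1}>1/\theta$. Since $\ln(1/\theta)\le(3k+1)\ln D$ and $D\ge4$,

$$m\le(3k+1)\frac{\ln D}{D\ln8}\le\frac{3k+1}6<k.$$

The first of these inequalities, together with $D\ge4b$ and $(\ln D)^2/D\le4e^{-2}$, gives

$$(3\ell+1)\ln D\ge\ln\frac1\theta+(3k+1)\Big(\ln4-\frac{3(\ln D)^2}{D\ln8}\Big)>\ln\frac1\theta.$$

This proves the claim.

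Set $t_j=D^{3(j-\ell)}\in G$ for $0\le j\le\ell$, so that $t_0<D\theta$ and $t_\ell=1$. Let $V_j=G\cap(t_{j-1},t_j]$ for $1\le j\le\ell$. Our $k$ statistics are

$$M_j=\sum_{s\in V_j}\frac{H(s)}{s^{1/3}}\qquad(1\le j<\ell),$$

$$M_\ell=\sum_{s\in V_\ell}\frac{H(s)}{s^{1/3}}+\sum_{s\in T_0}\Big(\frac1s+\frac1{\sqrt{Ds}}\Big)H(s),$$

$$M_{\ell+j}=\sum_{s\in T_j}\frac{H(s)}{\sqrt s}\qquad(1\le j\le m).$$

All the points used lie in $(0,a]$, so these are weighted ROC areas with nonnegative weights.

*Step 2: the statistics of classifier 2.* From now on, $M_j$ denotes the value for classifier 2. By assumption, it also bounds the value for classifier 1.

Let $q=\max(P_2,\theta)$. If $Dq>1$, then $P_1\le1<8bq$ and we are done. Otherwise, let $t$ be the smallest point of $G$ with $t\ge Dq$. Then $t<8Dq$ and $t_0<t\le1$, so $t\in V_i$ for some $i$.

Let $\sigma_j$ be the sum of $H_2(s)^2/s$ over the points $s\ge q$ that occur in $M_j$. Different statistics use disjoint sets of points, so Lemma 3.7(b) gives

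$$\sum_{j=1}^k\sigma_j\le32q\le32t/D.\tag{8}$$

For $j\le\ell$, write $M_j=\sum_sc_sH_2(s)$. Then $\sum_sc_s^2s\le4t_j^{1/3}$, because

$$\sum_{s\in V_j}s^{1/3}\le2t_j^{1/3},\qquad\sum_{s\in T_0}\big(s^{-1/2}+D^{-1/2}\big)^2\le\big(7^{-1/2}+1\big)^2<2.$$

By Cauchy–Schwarz, the terms of $M_j$ with $s\ge q$ add up to at most $2t_j^{1/6}\sqrt{\sigma_j}$. For $j>i$ there are no other terms, so

$$M_j\le2t_j^{1/6}\sqrt{\sigma_j}\qquad(i<j\le\ell).\tag{9}$$

In $M_i$, the terms with $s<q$ have $H_2(s)\le3q$. They add up to at most $3q\,t_{i-1}^{-1/3}=3qD\,t_i^{-1/3}$. Using (8) and $t\le t_i\le D^3t$, we obtain

$$M_i\le3t\,t_i^{-1/3}+12\,t_i^{1/6}\sqrt{t/D}\le15\,t^{2/3}.\tag{10}$$

Since $t_\ell=1$, we also have

$$M_\ell\le3t+12\sqrt{t/D}.\tag{11}$$

This follows from the first inequality of (10) if $i=\ell$, and from (8) and (9) if $i<\ell$.

*Step 3: the $AUC_{PR}$ of classifier 1.* We bound $E_1(t)=\sum_{s\in G,\,s\ge t}H_1(s)^2/s$ by splitting its points into four groups. We use repeatedly that a sum of squares of nonnegative numbers is at most the square of their sum.

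- On $V_i\cap[t,\infty)$, write $H_1(s)^2/s=s^{-1/3}\big(H_1(s)/s^{1/3}\big)^2$. By (10), these points contribute at most $t^{-1/3}M_i^2\le225t$.

- For $i<j\le\ell$, the set $V_j$ contributes at most $t_{j-1}^{-1/3}M_j^2\le4D\sigma_j$, by (9). For $j\ge1$, the block $T_j$ contributes at most $M_{\ell+j}^2\le D\sigma_{\ell+j}$, by Cauchy–Schwarz. By (8), all these sets together contribute at most $128t$.

- On $T_0$ we have both $H_1(s)^2/s\le H_1(s)/s$ and $H_1(s)^2/s=D\big(H_1(s)/\sqrt{Ds}\big)^2$. The contribution is therefore at most $\min(M_\ell,DM_\ell^2)$. By (11), $M_\ell\le15t$ if $t\ge1/D$, and $DM_\ell^2\le225t$ otherwise.

- The remaining points satisfy $s\ge1/\theta$. They contribute at most $8\theta/7\le t$.

Hence $E_1(t)\le579t$. Lemma 3.7(a) and $t<64bq$ now give $P_1\le2317\,t\le Cbq$. ∎

**Remark 3.2.** The cube root appears in both halves of the proof. The index $i$ in the lower bound maximizes $|z_i|s_i^{-1/3}$. The weights in the upper bound are $s^{-1/3}$ in the region $s\le1$, where there is at most one false positive per actual positive.

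### 3.4. The best $k$ linear rank statistics

**Theorem 3.9.** *If $a\to\infty$ and $1\le k=o(\ln a)$, then*

$$\Gamma_k^{rank}(a)=(1+o(1))\,\frac{\ln a}{2k}.$$

**Demonstration 3.10.**

*Upper bound.* Put $g(v)=e^{-v/2}h(e^v)$. The function $h$ is nondecreasing and $h(s)\le\min(s,1)$. Together with (3), this gives

$$2P=\int_{\mathbb R}g^2,\qquad g(v)\le e^{-|v|/2},\qquad g(v+t)\ge e^{-t/2}g(v)\quad(t\ge0).\tag{12}$$

Divide $[-\ln L,\ln L]$ into $k$ intervals $[v_{j-1},v_j]$ of length $\Delta=2(\ln L)/k$. Since $\Delta\to\infty$, we may assume $\Delta\ge1$. Set $w=\sqrt\Delta$ and

$$I_j=[v_{j-1},v_j+w],\qquad B_j=\int_{I_j}g.$$

Each $B_j$ is a linear rank statistic, with $\varphi_j(r)=\int_{I_j}e^{-v/2}\mathbf 1_{e^v\ge r}\,dv$.

Let $\mu(v)$ be the number of intervals $I_j$ that contain $v$. Since $w\le\Delta$, we have $\int_{I_j}\mu\le\Delta+3w$. By Cauchy–Schwarz,

$$\sum_jB_j^2\le(\Delta+3w)\sum_j\int_{I_j}\frac{g^2}{\mu}\le2P\,(\Delta+3w).\tag{13}$$

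For the other direction, let $\kappa=1-e^{-w/2}$ and $Y(v)=\int_v^{v_j+w}g$. By (12), $Y\ge2\kappa g$ on $[v_{j-1},v_j]$. Since $Y'=-g$,

$$\int_{v_{j-1}}^{v_j}g^2\le\frac1{2\kappa}\int_{I_j}gY=\frac{B_j^2}{4\kappa}.$$

The integral of $g^2$ outside $[-\ln L,\ln L]$ is at most $2/L$. Therefore

$$2P\le\frac2L+\frac1{4\kappa}\sum_jB_j^2.\tag{14}$$

Suppose that two classifiers agree on all the $B_j$. Apply (14) to the first and (13) to the second, and use $1/L\le2P_2$. This gives

$$\frac{P_1}{P_2}\le2+\frac{\Delta+3w}{4\kappa}=(1+o(1))\frac{\ln a}{2k}.$$

*Lower bound.* Fix any $k$ linear rank statistics, with $a$ large. Set

$$\lambda=\ln a,\qquad\tau=\lambda/\sqrt a,\qquad\varepsilon=1/\lambda,\qquad s_i=4\tau^2\varepsilon^{-2}e^{\varepsilon i}.$$

Let $n$ be the largest integer with $s_n\le1/(4\tau^2)$. Then $s_n\le a$, and $\Lambda:=n\varepsilon=2\lambda-O(\ln\lambda)$.

For $p\in[0,\infty)^n$ with $\sum_ip_i\le2$, define

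$$y_p(s)=\frac{\tau p_i}{\varepsilon\sqrt s}\qquad\text{for }s\in[s_{i-1},s_i),\quad1\le i\le n.$$

This function is at most $2\tau/(\varepsilon\sqrt{s_0})=1$. Its mass is at most $\tau\sqrt{s_n}\sum_ip_i\le1$. We complete it to a probability density by spreading the missing mass uniformly on $[a,a+1]$. This defines a classifier whose $k$ statistics are affine functions of $p$.

Substitute $s=e^v$ and $s'=e^{v'}$ in the double integral (3). On the product of cells $i$ and $j$, the integrand becomes

$$\tau^2\varepsilon^{-2}p_ip_j\,e^{-|v-v'|/2}.\tag{15}$$

Let classifier 2 be given by $\bar p=(1/n,\dots,1/n)$. By (15), its part on $[s_0,s_n]$ has double integral at most $4\tau^2/\Lambda$. Its part on $[a,a+1]$ has double integral at most $1/a=\tau^2/\lambda^2$. The square root of the double integral is a norm by (3), so

$$2P_2\le\tau^2\Big(\frac2{\sqrt\Lambda}+\frac1\lambda\Big)^2=(1+o(1))\frac{2\tau^2}\lambda.$$

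Now consider the polytope of all $p\ge0$ with $\sum_ip_i\le2$ that have the same $k$ statistics as $\bar p$. Let $p^*$ be a vertex maximizing $\sum_ip_i$, so that $\sum_ip_i^*\ge1$. If this sum is less than 2, the vertex has at most $k$ nonzero coordinates. If it equals 2, the vertex has at most $k+1$. In both cases,

$$\sum_i(p_i^*)^2\ge\min\Big(\frac1k,\frac4{k+1}\Big)=\frac1k.$$

Let classifier 1 be given by $p^*$. Keeping only the terms $i=j$ in (15) gives $2P_1\ge\tau^2e^{-\varepsilon/2}/k$. Thus $P_1/P_2\ge(1-o(1))\lambda/(2k)$, uniformly in $k$ and in the statistics. ∎

### 3.5. Short demonstration of an explicit bound for one statistic

For $k=1$, a statistic with a simple closed form attains the constant of Theorem 3.9.

**Proposition 3.11.** *Let $S=\int_0^1r(x)^{-1/2}dx$ and $K_a=\frac94+\frac12\ln(1+a)$. Every classifier satisfies*

$$\frac{S^2}{2K_a}\le AUC_{PR}\le\frac{S^2}2.$$

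**Demonstration 3.12.** The upper bound follows from (3) and $\max(s,s')\ge\sqrt{ss'}$.

For the lower bound, write $2S=\int_0^\infty h(s)s^{-3/2}ds$, and set $\alpha=1/(25L)$ and $J=\int_\alpha^Lh(s)^2s^{-2}ds$. We use $h(s)\le s$ below $\alpha$, Cauchy–Schwarz on $[\alpha,L]$, and $h=1$ above $L$. This gives

$$2S\le\frac{12}5\cdot\frac1{\sqrt L}+\sqrt{\ln(25L^2)}\,\sqrt J.$$

By (3), $J+1/L\le2P$. A second application of Cauchy–Schwarz gives

$$4S^2\le2P\Big(\frac{144}{25}+\ln25+2\ln L\Big)\le8K_aP.\qquad∎$$

**Remark 3.3.** On a finite dataset without ties, where the positives have ranks $R_i$,

$$S=\frac2{\sqrt{N^+}}\sum_i\big(\sqrt{R_i}-\sqrt{R_i-1}\big).$$

All our upper bounds on distortion apply to empirical ROC curves, with $AUC_{PR}$ defined as in Section 3.1. The lower bounds concern arbitrary curves and make no claim at a fixed sample size.

## 4. Consequences of the Two Theorems

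### 4.1. ROC weights that ignore the imbalance do not help

One attraction of ROC summaries is that their definition does not involve $a$. The weights of Theorem 3.5 do involve it, and this cannot be avoided.

**Proposition 4.1.** *For any fixed weights $W_1,\dots,W_k$, there is $c>0$ such that their distortion is at least $ca$ for every $a\ge1$.*

**Demonstration 4.2.** Let $\Phi(u)=(W_j([u,1]))_{j\le k}$. Choose $u_1,\dots,u_d\in(0,1]$ whose images form an affine basis of the affine hull of $\Phi((0,1])$. Since $\Phi$ is bounded, there is $B\ge1$ such that every $u\in(0,1]$ has a representation

$$\Phi(u)=\sum_j\beta_j(u)\Phi(u_j),\qquad\sum_j\beta_j(u)=1,\qquad|\beta_j(u)|\le B.$$

With $\gamma=1/(dB)$, set

$$\rho_2=\frac1d\sum_j\delta_{au_j},\qquad\rho_1=\rho_2+\gamma\Big(\delta_1-\sum_j\beta_j(1/a)\,\delta_{au_j}\Big).$$

Both are probability measures on $[0,a]$, and they agree on the $k$ areas. By (4), $P_2\le1/(2a\min_ju_j)$. Since $\rho_1\ge\gamma\delta_1$, Corollary 3.3(c) gives $P_1\ge\gamma^2/4$. ∎

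With no statistic at all, the distortion is at most $4a$ by Corollary 3.3(c). A fixed finite list of partial AUCs thus improves the worst case by only a constant factor.

### 4.2. ROC areas versus rank statistics for imbalanced datasets

By (5), reaching distortion at most $K$ with weighted ROC areas requires $3k+1\ge\ln a/\ln(54K)$. Conversely, $k\ge\ln a$ areas give a distortion bounded by an absolute constant. Merely matching the guarantee of the single statistic $S$ takes $\Omega(\ln a/\ln\ln a)$ areas.

The gain of $S$ over $AUC_{ROC}$ is already visible at common imbalances:

| $a$ | Distortion of $AUC_{ROC}$ | Distortion of $S$ |
|---|---|---|
| $10^2$ | more than 50 | at most 4.6 |
| $10^4$ | more than 5,000 | at most 6.9 |
| $10^6$ | more than 500,000 | at most 9.2 |

The identity $P(mU_s)=m^2/(m+s)$ explains why the two families differ. A fraction $m$ of the positives contributes about $m$ to $AUC_{PR}$ when $s\ll m$, and about $m^2/s$ when $s\gg m$. A weighted ROC area is linear in $m$ in both regimes. The contribution to $S$ is $2m/\sqrt{m+s}$, whose square has the right order in both.

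### 4.3. When a comparison of summaries implies $AUC_{PR_1}\ge AUC_{PR_2}$

Mihelich et al. (2024, Corollary 4.1) proposed to certify the order of two $AUC_{PR}$ values from the two $AUC_{ROC}$ values alone. Our results give a limit for such certificates, and an alternative.

**Corollary 4.3.**

*(i) Suppose $a^{1/(3k+1)}>54$. Consider any rule that sees only $k$ fixed weighted ROC areas of each model and never wrongly certifies $P_1\ge P_2$. It fails to certify some pair of concave ROC curves with $P_1/P_2\ge a^{1/(3k+1)}/54$.*

*(ii) The condition $S_1^2\ge K_aS_2^2$ implies $P_1\ge P_2$, and it holds whenever $P_1/P_2\ge K_a^2$.*

**Demonstration 4.4.** For (i), take the pair given by Theorem 3.5(i) with $\theta=1/a$. Exchanging the two models leaves the input of the rule unchanged and makes the conclusion false.

For (ii), apply Proposition 3.11. If $S_1^2\ge K_aS_2^2$, then $P_1\ge S_1^2/(2K_a)\ge S_2^2/2\ge P_2$. If $P_1\ge K_a^2P_2$, then $S_1^2\ge2P_1\ge2K_a^2P_2\ge K_aS_2^2$. ∎

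## 5. Conclusion

We determined how much the worst-case relative range of $AUC_{PR}$ can shrink when $AUC_{ROC}$ is replaced by $k$ optimally weighted summaries. For weighted ROC areas, the remaining factor has order $a^{1/(3k+1)}$. For $k=o(\ln a)$ linear rank statistics, it is asymptotic to $\frac{\ln a}{2k}$. We have not determined the best constants in Theorem 3.5, nor the exponent when each ROC weight may be chosen after seeing the previous areas.

## Impact Statement

This work is theoretical and concerns the evaluation of classifiers. Its lower bounds describe worst cases and should not be read as estimates of typical behaviour.
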